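# A Direct Convergence Proof for Matrix Splitting on Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Ferris used the theory of maximal monotone operators to prove convergence of a matrix splitting method for monotone, possibly asymmetric, affine variational inequalities. We obtain their theorem from one elementary inequality, used twice. At a solution, the inequality gives convergence over any closed convex set, under relaxation conditions weaker than theirs. At a feasible point, it shows that a solution exists when the set is polyhedral. For general closed convex sets, an example shows that their feasibility hypothesis must be replaced by solvability. A separate short argument recovers their finite-dimensional convergence theorem for inexact Douglas–Rachford and Peaceman–Rachford splitting.

---

Given a nonempty closed convex set $\mathcal B\subseteq\mathbb R^n$, an $n\times n$ matrix $M$ and a vector $q$, the *affine variational inequality* $\operatorname{avi}(M,q,\mathcal B)$ asks for $x\in\mathcal B$ with

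$$\langle Mx+q,\,w-x\rangle\ge0\qquad\forall w\in\mathcal B.\tag{1}$$

We consider the monotone case, in which $M$ is positive semidefinite. Throughout, definiteness and semidefiniteness do not presuppose symmetry. The problem is *feasible* if some $u\in\mathcal B$ satisfies $\langle Mu+q,v\rangle\ge0$ for every $v$ in the recession cone of $\mathcal B$.

Let $M=M_1+M_2$, with both terms positive semidefinite, and let $H$ be symmetric positive definite. Eckstein and Ferris [7] proposed the iteration

$$y^{k+1}=\operatorname{sol}\big(H+M_1,\;q+(M_2-H)x^k,\;\mathcal B\big),\tag{2}$$

$$x^{k+1}=(H+M_2)^{-1}\big(H(2\lambda_ky^{k+1}+(1-2\lambda_k)x^k)+M_2x^k\big),\tag{3}$$

where "sol" denotes the solution of the variational inequality with the indicated data. Their main convergence result [7, Proposition 8] asserts that, for a feasible problem, $\{x^k\}$ converges to a solution if $0<\inf\lambda_k\le\sup\lambda_k<1$. It also allows $\sup\lambda_k=1$ when $M_2$ is positive definite.

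Their proof changes variables, verifies that two operators are maximal monotone, and converts them into nonexpansive maps by Minty's theorem. It then applies the generalized proximal point theorem of [6] or a separate contraction estimate. Existence of a solution is taken from the pivotal theory of Cao and Ferris [3]. The textbook analysis of Douglas–Rachford splitting [1] likewise rests on Minty's theorem and a convergence theorem for nonexpansive iterations. Svaiter [16] gives a streamlined direct proof, valid in Hilbert space, for exact steps with $\lambda_k\equiv\frac12$. Both of these treatments assume that a solution exists.

Section 1 proves the whole theorem, existence included, in the variables of (2)–(3). Beyond linear algebra and compactness, it needs only three textbook facts. Banach's contraction principle, applied to a projection, shows that (2) is well defined. Farkas' lemma and the closedness of linear images of polyhedra enter the existence proof. One hypothesis has to be corrected: [7] allows any closed convex $\mathcal B$, but feasibility does not then imply solvability, and the result quoted from [3] concerns polyhedra. We prove convergence for general $\mathcal B$ under solvability, and for polyhedral $\mathcal B$ under feasibility. This covers every instance in which the original assertion is true.

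The devices we use are classical. Lemma 1 extends an inequality of He [9, 10], which is its case $M_1=0$, $H=I$ with $u$ a solution; see also Solodov and Tseng [15]. Descent estimates for splitting go back to Lions and Mercier [12], and the condition $\sum\lambda_k(1-\lambda_k)=\infty$ is familiar from [8, 4]. The existence argument combines regularization in the manner of Brézis and Haraux [2] with a decomposition into polyhedra as in Robinson [13]. It replaces the usual arguments by pivoting or by the Frank–Wolfe theorem [3, 5]. The simplification offered here is that a single inequality serves both relaxation regimes and the existence proof, so that no operator theory is needed.

Section 2, which the main theorem does not depend on, proves the other convergence results of [7]: inexact splitting of two monotone operators, and the projection scheme derived from it. Section 3 concludes.

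## 1. Matrix Splitting

### 1.1 The Basic Inequality

We first recall why $\operatorname{avi}(K,p,\mathcal B)$ has exactly one solution when $K$ is positive definite [11]. Write $(v)_{\mathcal B}$ for the projection of $v$ onto $\mathcal B$. For any $t>0$, the solutions are the fixed points of $y\mapsto(y-t(Ky+p))_{\mathcal B}$. Choose $\sigma>0$ with $\langle Kv,v\rangle\ge\sigma\|v\|^2$ for all $v$. Since projection does not increase distances and

$$\|v-tKv\|^2\le(1-2t\sigma+t^2\|K\|^2)\|v\|^2,$$

this map is a contraction for small $t$. In particular, (2) is well defined.

Put $G\doteq H+M_2$, which is positive definite and hence invertible. With $d\doteq x-y$, a point $y\in\mathcal B$ solves the subproblem (2) at $x$ precisely when

$$\langle My+q+(M_2-H)d,\;w-y\rangle\ge0\qquad\forall w\in\mathcal B.\tag{4}$$

**Lemma 1.** *Let $x\in\mathbb R^n$, and let $y\in\mathcal B$ satisfy (4) with $d=x-y$. For any $u\in\mathcal B$, setting $e\doteq x-u$,*

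$$\langle Ge,d\rangle\;\ge\;\langle Hd,d\rangle+\langle M_2e,e\rangle+\langle Mu+q,\,y-u\rangle.\tag{5}$$

*Proof.* Let $f\doteq y-u=e-d$. The first argument of the inner product in (4) equals $(Mu+q)+M_1f+M_2e-Hd$. Taking $w=u$ and using $\langle M_1f,f\rangle\ge0$ gives

$$\langle Hd-M_2e,\;e-d\rangle\ge\langle Mu+q,f\rangle.$$

Because $H$ is symmetric, the left side is $\langle Ge,d\rangle-\langle Hd,d\rangle-\langle M_2e,e\rangle$. ∎

### 1.2 Convergence

If $u$ solves (1), the last term of (5) is nonnegative. This is all that the convergence proof requires.

**Proposition 2.** *Let $\mathcal B$ be closed and convex, let $M_1,M_2$ be positive semidefinite, and let $H$ be symmetric positive definite. Suppose that $\operatorname{avi}(M_1+M_2,q,\mathcal B)$ has a solution, that $0\le\lambda_k\le1$ for all $k$, and that either*

*(a) $\sum_k\lambda_k(1-\lambda_k)=\infty$, or*

*(b) $M_2$ is positive definite and $\sum_k\lambda_k=\infty$.*

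*Then, for any $x^0$, the sequences $\{x^k\}$ and $\{y^k\}$ of (2)–(3) converge to one and the same solution.*

*Proof.* Define a norm by $\|v\|_*^2\doteq\langle Gv,H^{-1}Gv\rangle$. Take any solution $u$, and put $e^k\doteq x^k-u$ and $d^k\doteq x^k-y^{k+1}$. Step (3) says that $Ge^{k+1}=Ge^k-2\lambda_kHd^k$. Hence, by (5),

$$
\begin{aligned}
\|e^{k+1}\|_*^2&=\|e^k\|_*^2-4\lambda_k\langle Ge^k,d^k\rangle+4\lambda_k^2\langle Hd^k,d^k\rangle\\
&\le\|e^k\|_*^2-4\lambda_k(1-\lambda_k)\langle Hd^k,d^k\rangle-4\lambda_k\langle M_2e^k,e^k\rangle .
\end{aligned}\tag{6}
$$

Thus $\{x^k\}$ is bounded, and both subtracted terms in (6) are summable. Moreover, the distance $\|x^k-u\|_*$ to *every* solution $u$ is nonincreasing. So $\{x^k\}$ converges to a solution as soon as some subsequence does.

Under (b), summability forces $e^k\to0$ along a subsequence. Under (a), it forces $d^k\to0$ along a subsequence, on which we may also assume that $x^k\to\bar x$. Along this subsequence $y^{k+1}\to\bar x$, so $\bar x\in\mathcal B$, and passing to the limit in (4) shows that $\bar x$ solves (1).

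Finally, take $u=\lim x^k$. Then $e^k\to0$, and (5) gives $\langle Hd^k,d^k\rangle\le\|Ge^k\|\,\|d^k\|$. Therefore $d^k\to0$ and $y^k\to u$. ∎

### 1.3 From Feasibility to Solvability

We use two standard facts [14, Corollary 22.3.1 and Theorem 19.3]. The first is Farkas' lemma: if $\langle g,v\rangle\ge0$ whenever $Av\le0$, then $g=-A^\top\mu$ for some $\mu\ge0$. The second is that a linear image of a polyhedron is a polyhedron, and hence closed.

**Lemma 3.** *If $M$ is positive semidefinite, $\mathcal B=\{x\mid Ax\le h\}$, and $\operatorname{avi}(M,q,\mathcal B)$ is feasible, then it has a solution.*

*Proof.* Let $P$ be the set of vectors $p$ for which $\operatorname{avi}(M,p,\mathcal B)$ is solvable. We show that $P$ is closed and that $q$ lies in its closure.

By Farkas' lemma applied to the active constraints, $p\in P$ if and only if $p=-My-A^\top\mu$ for some $(y,\mu)$ with

$$Ay\le h,\qquad\mu\ge0,\qquad\text{and, for each } i,\ \ \mu_i=0\ \text{ or }\ (Ay)_i=h_i .$$

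These pairs form a finite union of polyhedra, so their linear image $P$ is closed.

Now let $u$ be a feasible point. The recession cone of $\mathcal B$ is $\{v\mid Av\le0\}$, so $Mu+q=-A^\top\nu$ for some $\nu\ge0$. Consequently,

$$\langle Mu+q,\,u-y\rangle=\langle\nu,Ay-Au\rangle\le\langle\nu,h-Au\rangle\doteq\gamma\qquad\forall y\in\mathcal B.$$

For $\epsilon>0$, solve the subproblem (2) at $x=u$, with $(M_1,M_2,H)$ replaced by $(M,0,\epsilon I)$. Call the result $y$, and let $d=u-y$. Then (4) says that $q-\epsilon d\in P$, while (5), with $e=0$, says that $\epsilon\|d\|^2\le\gamma$. Hence $q$ is within $\sqrt{\epsilon\gamma}$ of $P$ for every $\epsilon>0$. ∎

The theorem of Eckstein and Ferris now follows.

**Proposition 4.** *Let $M_1,M_2$ be positive semidefinite with sum $M$, let $H$ be symmetric positive definite, and let $0\le\lambda_k\le1$. The iteration (2)–(3) converges to a solution of $\operatorname{avi}(M,q,\mathcal B)$ if either*

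*(a) $\mathcal B$ is polyhedral, the problem is feasible, and $\sum_k\lambda_k(1-\lambda_k)=\infty$; or*

*(b) $\mathcal B$ is any nonempty closed convex set, $M_2$ is positive definite, and $\sum_k\lambda_k=\infty$.*

*Proof.* A solution exists by Lemma 3 in case (a). In case (b), $M$ is positive definite, so one exists by Section 1.1. Apply Proposition 2. ∎

The two relaxation conditions of [7] imply those in (a) and (b), respectively.

Polyhedrality cannot simply be dropped from (a). Take

$$\mathcal B=\{x\in\mathbb R^2\mid x_1>0,\ x_1x_2\ge1\},\qquad M_1=M_2=0,\qquad q=(1,0).$$

This set is closed and convex, with recession cone $\mathbb R^2_+$, so each of its points is feasible. A solution would minimize $x_1$ over $\mathcal B$, and there is no minimizer. The first assertions of [7, Propositions 7 and 8] therefore fail for this set. For general $\mathcal B$, Proposition 2 assumes only that a solution exists, which its conclusion plainly requires.

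## 2. Inexact Splitting of Monotone Operators

### 2.1 Convergence with Errors

We next prove [7, Proposition 6], again without Minty's theorem. The argument is the usual Krasnosel'skii–Mann estimate with errors [4, 6], applied to the given iterates. As in [16], we compare these iterates directly with points of the two graphs.

Identify an operator $T$ with its graph. It is *monotone* if $\langle u-u',v-v'\rangle\ge0$ for all $(u,v),(u',v')\in T$. It is *strongly monotone and Lipschitz* if there are $\sigma,\omega>0$ such that all such pairs satisfy

$$\langle u-u',v-v'\rangle\ge\sigma\|u-u'\|^2,\qquad\|v-v'\|\le\omega\|u-u'\|.$$

The closure of a monotone graph is monotone, so every maximal monotone operator has a closed graph. Closedness is all we shall need.

Call $(x^*,b^*)$ a *solution pair* for $T_1,T_2$ if $(x^*,b^*)\in T_2$ and $(x^*,-b^*)\in T_1$. The zeroes of $T_1+T_2$ are exactly the first components of solution pairs.

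**Proposition 5.** *Let $T_1,T_2$ be monotone operators with closed graphs on a finite-dimensional real inner product space, and suppose that $T_1+T_2$ has a zero. Let $0<\epsilon\le\lambda_k\le1$, and let $(x^k,b^k)\in T_2$ and $(y^k,a^k)\in T_1$ satisfy*

$$\|y^{k+1}+a^{k+1}-(x^k-b^k)\|\le\alpha_k,\tag{7}$$

$$\|x^{k+1}+b^{k+1}-(2\lambda_ky^{k+1}+(1-2\lambda_k)x^k+b^k)\|\le\beta_k.\tag{8}$$

*Then $\{(x^k,b^k)\}$ converges to a solution pair if either*

*(a) $\sup\lambda_k<1$ and $\sum_k(\alpha_k+\beta_k)<\infty$; or*

*(b) one of $T_1,T_2$ is strongly monotone and Lipschitz, and $\alpha_k,\beta_k\to0$.*

*Proof.* Take any solution pair. Subtract $(x^*,b^*)$ from the points of $T_2$, and $(x^*,-b^*)$ from those of $T_1$. This preserves (7)–(8), so we may assume that the pair is $(0,0)$. Every $(u,v)\in T_i$ then has $\langle u,v\rangle\ge0$, whence

$$\|u\|^2+\|v\|^2\le\|u+v\|^2,\qquad\|u-v\|\le\theta_i\|u+v\|,\tag{9}$$

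with $\theta_i=1$. If $T_i$ is strongly monotone and Lipschitz, we may take $\theta_i<1$, since

$$\|u+v\|^2-\|u-v\|^2=4\langle u,v\rangle\ge4\sigma(1+\omega)^{-2}\|u+v\|^2 .$$

Put $\theta\doteq\theta_1\theta_2$, $z^k\doteq x^k+b^k$ and $w^k\doteq2y^{k+1}-x^k+b^k$. By (7), $w^k$ is within $\alpha_k$ of $y^{k+1}-a^{k+1}$. Applying (9), (7) and (9) in turn gives

$$\|w^k\|\le\theta_1\|y^{k+1}+a^{k+1}\|+\alpha_k\le\theta\|z^k\|+2\alpha_k.\tag{10}$$

By (8), $z^{k+1}$ is within $\beta_k$ of $(1-\lambda_k)z^k+\lambda_kw^k$. Therefore

$$\|z^{k+1}\|\le\big(1-\epsilon(1-\theta)\big)\|z^k\|+2\alpha_k+\beta_k.\tag{11}$$

Under (b) we have $\theta<1$, so (11) gives $z^k\to0$, and (9) gives $(x^k,b^k)\to(0,0)$.

Under (a), the sequence $\|z^k\|+\sum_{j\ge k}(2\alpha_j+\beta_j)$ is nonincreasing, so $\|z^k\|$ has a limit $r$. Consider the identity

$$\lambda_k(1-\lambda_k)\|z^k-w^k\|^2=(1-\lambda_k)\|z^k\|^2+\lambda_k\|w^k\|^2-\|(1-\lambda_k)z^k+\lambda_kw^k\|^2 .$$

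The last norm tends to $r$, and $\limsup\|w^k\|\le r$ by (10). Since $\lambda_k(1-\lambda_k)$ is bounded away from zero, $z^k-w^k=2(x^k-y^{k+1})\to0$. Then $a^{k+1}+b^k\to0$ by (7).

By (9), $\{(x^k,b^k)\}$ is bounded, and so has a cluster point. The two limits just obtained and the closedness of the graphs make this point a solution pair. Repeating the argument with that pair as the origin gives $r=0$, and (9) completes the proof. ∎

### 2.2 Consequences for Affine Variational Inequalities

Let $N_{\mathcal B}$ be the normal cone operator of $\mathcal B$. It is monotone and has a closed graph, and (1) is equivalent to $0\in Mx+q+N_{\mathcal B}(x)$.

First, use the inner product $\langle u,Hv\rangle$ and the operators

$$T_1(x)=H^{-1}\big(M_1x+q+N_{\mathcal B}(x)\big),\qquad T_2(x)=H^{-1}M_2x.$$

Both are monotone in this inner product and have closed graphs, and $T_2$ is strongly monotone and Lipschitz when $M_2$ is positive definite. With $\alpha_k=\beta_k=0$, the recursions (7)–(8) are (2)–(3). For solvable problems, Proposition 5 thus permits errors in both steps, under its conditions on $\lambda_k$, $\alpha_k$ and $\beta_k$.

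Second, use the ordinary inner product, fix $c>0$, and let $T_1(x)=c(Mx+q)$ and $T_2=N_{\mathcal B}$. The condition $(x^k,b^k)\in T_2$ means that $x^k=(z^k)_{\mathcal B}$ for $z^k=x^k+b^k$. The exact recursions become

$$z^{k+1}=z^k+2\lambda_k\Big[(I+cM)^{-1}\big(2(z^k)_{\mathcal B}-z^k-cq\big)-(z^k)_{\mathcal B}\Big].$$

Suppose that $0<\inf\lambda_k\le\sup\lambda_k\le1$. Suppose also that either $M$ is positive definite, or (1) is solvable and $\sup\lambda_k<1$. Proposition 5 gives $z^k\to z^*=x^*-c(Mx^*+q)$, where $x^*=(z^*)_{\mathcal B}$ solves (1). For polyhedral $\mathcal B$, Lemma 3 allows feasibility in place of solvability. This is [7, Proposition 7], with the correction described in Section 1.3.

## 3. Conclusion

The convergence theory of the matrix splitting method (2)–(3) reduces to inequality (5), which comes from testing the subproblem at one point. At a solution, (5) yields the descent estimate (6), covering both relaxation regimes. At a feasible point of a polyhedral problem, it yields solvable problems arbitrarily near the given one, and hence a solution. For other closed convex sets, the convergence proof is unchanged, but solvability must be assumed or established separately.
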